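\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Auditing the Coherence of Local Explanations:\\ Barely Sublinear Sample Complexity for Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reason given for one prediction may also apply to an instance that receives a different prediction. We study the {\bf coherence} of an explanation system: the largest fraction of the population within which no such contradiction occurs. If the system uses $k$ explanations, then $O(k)$ samples estimate its coherence to any fixed accuracy. We prove that for binary classifiers $o(k)$ samples always suffice, but only barely. For every sufficiently small fixed error $\epsilon$ and all large $k$, the worst-case sample complexity lies between
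\[
k/\log^{(\Omega(\log(1/\epsilon)))}k \qquad\text{and}\qquad k/\log^{(O(1/\epsilon))}k,
\]
where $\log^{(h)}$ is the $h$-fold iterated logarithm. With three labels it is $\Theta(k)$. The two displayed bounds also hold for estimating optimal transport with an arbitrary bounded cost on $k$ points. The upper bounds concern samples only: our estimator takes exponential time.
\end{abstract}

\section{Introduction}

To give a reason for a decision is to make a commitment about other decisions. If a lender rejects one applicant ``because of a missed payment'' and accepts another who also missed a payment, the two can compare letters and see that the stated reason was not the whole story. A regulator holding a sample of such letters would like to know how widespread the problem is.

Dasgupta, Frost and Moshkovitz \cite{dfm} formalized this requirement as {\bf sufficiency}: an explanation should determine the prediction on every instance to which it applies. They also asked what makes the faithfulness of a black-box explainer verifiable from data. Their answer was \emph{compression}. If only $k$ distinct explanations are used, then about $k$ samples are enough, while if explanations never repeat, verification can be impossible.

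With $k$ samples, however, an auditor sees a constant share of the explanations in use, and is well on the way to learning the whole system. Is checking any easier than learning? For many classical quantities it is: entropy and total variation distance on $k$ points can be estimated from $\Theta(k/\log k)$ samples \cite{vv}. But those quantities are sums over individual points. Explanations overlap, and whether a group of decisions can all be justified together is a global question. We show that in this setting checking is still easier than learning for binary classifiers, by a far smaller margin.

\subsection{Contributions}

Say that two instances \emph{conflict} if the explanation of one applies to the other and their predictions differ. The {\bf coherence} $m^*$ of a system is the largest probability of a set of instances that contains no conflict. On such a set the system is perfectly sufficient and perfectly consistent. Thus $1-m^*$ is the fraction of decisions that must be set aside before the remaining explanations can be taken at face value. It differs from the averaged sufficiency score of \cite{dfm}, which can be close to $1$ even when nearly every instance is in a conflict (Section~\ref{sec:framework}).

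We bound the number of samples needed to estimate $m^*$ within $\epsilon$, in the worst case over systems with $k$ explanations and over data distributions. In the following list $\epsilon$ is fixed and sufficiently small, and $k\to\infty$.

\paragraph{Summary of contributions:}
\begin{itemize}
\item For two labels, $k/\log^{(O(1/\epsilon))}k=o(k)$ samples suffice, however the explanations overlap (Theorem~\ref{thm:main}).
\item For two labels, $k/\log^{(\Omega(\log(1/\epsilon)))}k$ samples are necessary, even for one-word highlights and an auditor who knows the model and explainer (Theorem~\ref{thm:main}). So each of the rates $k/\log k$, $k/\log\log k,\dots$ fails at some constant accuracy.
\item The upper bound comes from a theorem about graphs: the matching number of any $N$-vertex bipartite graph can be estimated within $\epsilon N$ from the subgraph induced on $o(N)$ random vertices (Theorem~\ref{thm:graph}).
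\item For three labels, the sample complexity is $\Theta(k)$ (Theorem~\ref{thm:three}).
\item The two-label bounds also hold for optimal transport with bounded costs on $k$ points (Corollary~\ref{cor:ot}).
\end{itemize}

\subsection{Related Work}

Our setting is that of \cite{dfm}, which includes anchors \cite{anchors} and highlighted text. Bhattacharjee and von Luxburg \cite{bl} tie the cost of an audit to the mass of the explained regions, and Bressan et al.\ \cite{bressan} study the learning of average labels over overlapping regions. These works concern the precision of each region. Measuring violation by the least number of records to delete is standard for database dependencies \cite{km}.

Rates of order $k/\log k$ are known for several properties of discrete distributions \cite{vv,wy}, and lower bounds of this form carry over to sample-based property testing \cite{bfh} and Wasserstein distances \cite{nwr}. Matching size has been estimated from local queries in bounded-degree graphs \cite{no} and, within a constant factor, from edge samples \cite{kmnt}. For vertex samples of arbitrary bipartite graphs, or transport with arbitrary bounded costs, we know of no earlier $o(k)$ upper bound and no lower bound above order $k/\log k$.

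Our proofs build on several known ideas. The upper bound uses graph containers \cite{kw,bs}, enumeration of labelings of a small sample \cite{ggr}, and a pigeonhole argument over scales as in the strong regularity lemma \cite{afks}. It also uses the locality of approximate matching \cite{no} and complex-analytic extrapolation as in population recovery \cite{psw}. The lower bound uses \v{S}palek's dual polynomial for OR \cite{spalek}, bounded indistinguishability \cite{bivw}, and the nearly orthogonal directions with which Fischer et al.\ \cite{fischer} built Ruzsa--Szemer\'edi graphs. The three-label bound is a variation on a standard argument for bounded-degree graphs \cite{bot}.

\section{Framework}\label{sec:framework}

Following \cite{dfm}, an explanation system has a classifier $f:\cX\to\cY$, an explainer $e:\cX\to\cE$, and a relation $A(x,\pi)$ meaning that explanation $\pi$ applies to instance $x$. We assume that $A(x,e(x))$ always holds, that $|\cE|\le k$, and that all sets considered are measurable. Instances are drawn from an unknown distribution $\mu$. Logarithms are natural, and $\log^{(h)}$ and $\exp^{(h)}$ denote $h$-fold iterates.

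\subsection{Coherence}

\begin{definition}[coherence]
Instances $x,x'$ conflict if $f(x)\ne f(x')$ and at least one of $A(x',e(x))$ and $A(x,e(x'))$ holds. The coherence of the system under $\mu$ is
\[
m^*=\sup\{\mu(W): \text{no two instances in $W$ conflict}\}.
\]
\end{definition}

\paragraph{Relation to decoding.} Suppose that $A(x,\pi)$ means $e(x)=\pi$, as for decision trees. Then the best $W$ keeps the most common label of each explanation, and $m^*$ is the accuracy of the optimal deterministic decoder in \cite{dfm}. Coherence extends that quantity to overlapping explanations.

\paragraph{Relation to average sufficiency.} The score $m^s$ of \cite{dfm} is the average precision of the issued explanations. Averaging can hide contradictions. Take two instances $z^+,z^-$ of mass $\delta/2$ each, and $r$ pairs $x_i^+,x_i^-$ that share the remaining mass equally. Superscripts are predictions. Explain $z^y$ by a rule that applies only to $z^y$, and $x_i^y$ by a rule that applies to $\{x_i^+,x_i^-,z^y\}$. Then $m^s\to1$ as $r\to\infty$. Yet every pair is a conflict, and $m^*=(1+\delta)/2$.

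\subsection{Audits}

An auditor knows $k$ and receives $n$ independent instances with their predictions and explanations. It can check which of these explanations apply to which of these instances. Let $n_\ell(k,\epsilon)$ be the least $n$ for which some auditor returns $m^*\pm\epsilon$ with probability at least $2/3$, for every system with $\ell$ labels and every $\mu$.

The \emph{conflict graph} of a sample has one vertex per draw and one edge per conflict. It is bipartite when $\ell=2$. Write $\alpha(G)$ and $\nu(G)$ for the sizes of a largest independent set and a largest matching. For a bipartite graph on $N$ vertices, K\H{o}nig's theorem gives $\alpha(G)=N-\nu(G)$.

\begin{claim}\label{clm:plugin}
If $G$ is the conflict graph of $N$ draws, then
\[
\Pr\big(|\alpha(G)/N-m^*|>\epsilon\big)\le 2^{k\ell+1}\ee^{-2N\epsilon^2}.
\]
In particular, $n_\ell(k,\epsilon)=O(k\ell/\epsilon^2)$.
\end{claim}

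\section{Evaluating coherence from samples}

\subsection{Two labels}

\begin{theorem}\label{thm:main}
There are constants $c,C,\epsilon_0>0$ such that for every $0<\epsilon\le\epsilon_0$ and all $k\ge k_0(\epsilon)$,
\[
\frac{k}{\log^{(\lfloor c\log(1/\epsilon)\rfloor)}k}\ \le\ n_2(k,\epsilon)\ \le\ \frac{k}{\log^{(\lceil C/\epsilon\rceil)}k}.
\]
The lower bound holds even if every explanation has the form ``contains the word $w$'' and the auditor knows $f$, $e$ and $A$.
\end{theorem}

We describe the two halves in turn. All proofs are in Appendix~\ref{app}.

\subsection{A sublinear estimator}

A \emph{$p$-sample} of a set contains each element independently with probability $p$. We regard the auditor's data as a $p$-sample of the larger data set required by Claim~\ref{clm:plugin}. It is then enough to prove the following.

\begin{theorem}\label{thm:graph}
There is a constant $C$ with the following property. Let $\epsilon,p\in(0,1/2]$ and $N\ge\exp^{(\lceil C/\epsilon\rceil)}(1/p)$. There is an estimator that, for every bipartite graph $G$ on $N$ vertices, sees only the subgraph induced on a $p$-sample and returns $\alpha(G)\pm\epsilon N$ with probability at least $0.9$.
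\end{theorem}

When most degrees are small, we run a local algorithm on subsamples of several rates and extrapolate to rate $1$.

\begin{proposition}\label{prop:sparse}
There is a constant $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$, $0<\rho\le1/2$ and integers $D\ge1/(\delta\rho)$. Consider bipartite graphs $H$ with at most $N$ vertices, at most $2\delta N$ of which have degree above $D$. Some estimator, given the subgraph induced on two independent $\rho$-samples of any such $H$, returns $\alpha(H)\pm7\delta N$ except with probability $3N\exp(-N/\exp^{(3)}(D))$.
\end{proposition}

For a general graph, we guess which vertices of a $q$-sample belong to a maximum independent set $I$. We delete their neighbors, and then delete vertices of high remaining degree. What is left is a sparse \emph{container}, which includes most of $I$ if the guess was right.

The difficulty is that there are about $2^{qN}$ guesses, while a container has degrees of order $1/q$. Proposition~\ref{prop:sparse} is far too weak for a union bound over all of them. We therefore refine containers along rapidly increasing rates $q_1\ll q_2\ll\dots\ll q_T$. At some step the correct container shrinks by at most $N/T$, and then \emph{any} large refinement of it is good enough. So we evaluate just one refinement of each container from the previous level, and there are few enough of those.

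\subsection{Why the saving is so small}

The lower bound rests on the fact that a constant-fraction change in matching size can be invisible to every small set of vertices. Two distributions on vertex subsets $U$ are \emph{$D$-indistinguishable} if $U\cap Q$ has the same law under both, for every set $Q$ of at most $D$ vertices.

\begin{proposition}\label{prop:host}
There is a constant $c_0\in(0,1)$ such that, for every large even $s$, there are a bipartite graph $H$ on $m\le \ee^{s^6}$ vertices and two $2^{s/2}$-indistinguishable distributions on its vertex subsets with
\[
\E_1\,\nu(H[U])-\E_0\,\nu(H[U])\ge c_0m .
\]
\end{proposition}

The idea is easiest to see in a larger graph. Join the points of $[K]^K$ to the axis-parallel lines through them, and mark a few values in each coordinate. Put a point in $U$ if one of its coordinates is marked. Put a line in $U$ if none of its fixed coordinates is marked. Then $U$ induces disjoint stars, one for each of its lines whose direction has a mark. So the matching number depends on an OR of $K$ marks in each direction, although each vertex inspects at most one mark per direction. Replacing the axes by nearly orthogonal directions makes the graph quasipolynomial in $K$.

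This construction can be fed into itself. A subgraph whose matching number is hidden has a hidden number of unmatched vertices, so it can act as a single vertex of $H$ whose membership in $U$ is hidden. Each round of substitution loses a constant factor in the gap and adds one logarithm to the bound.

\subsection{Three labels}

Bipartiteness enters Theorem~\ref{thm:graph} only through Proposition~\ref{prop:sparse}, and it cannot be dropped.

\begin{theorem}\label{thm:three}
For every sufficiently small fixed $\epsilon>0$, we have $n_3(k,\epsilon)=\Theta(k)$.
\end{theorem}

\section{Optimal transport}

Given a cost $\mathsf c:[k]^2\to[0,1]$, the transport cost between distributions $\mu,\mu'$ on $[k]$ is the least value of $\E\,\mathsf c(X,X')$ over couplings $X\sim\mu$, $X'\sim\mu'$. For the cost $\mathbf 1(x\ne x')$ it is total variation distance, which takes $\Theta(k/\log k)$ samples to estimate at a small fixed error \cite{vv}. General costs are harder than this, but remain easier than learning $\mu$ and $\mu'$.

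\begin{corollary}\label{cor:ot}
Consider the number of samples from each of $\mu,\mu'$ needed to estimate their transport cost within $\epsilon$ with probability $2/3$, in the worst case over known costs $\mathsf c:[k]^2\to[0,1]$. For sufficiently small fixed $\epsilon$ and large $k$, it satisfies both bounds of Theorem~\ref{thm:main}, with possibly different constants. The lower bound holds for a metric whose nonzero distances are $1/2$ and $1$.
\end{corollary}

\section{Conclusion}

For binary classifiers, the distance of an explanation system from perfect sufficiency can be measured with asymptotically fewer samples than there are explanations. At small fixed error the worst-case saving is an iterated logarithm, and with three labels there is no saving at all. In practical terms, this supports the view in \cite{dfm} that the number of explanations sets the cost of verification.

Two questions remain. We have placed the number of logarithms only between $\Omega(\log(1/\epsilon))$ and $O(1/\epsilon)$. We also do not know whether $o(k)$ samples suffice for an estimator that runs in polynomial time.

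\appendix
\section{Proofs}\label{app}

\subsection{Proof of Claim~\ref{clm:plugin}}

For $R\subseteq\cE\times\cY$, let $W_R$ consist of those $x$ such that $(e(x),f(x))\in R$ and every $(\pi,y)\in R$ with $A(x,\pi)$ has $y=f(x)$. Each $W_R$ is free of conflicts. Conversely, a conflict-free set $W$ lies in $W_R$ for $R=\{(e(x),f(x)):x\in W\}$. Hence $m^*=\max_R\mu(W_R)$, and $\alpha(G)/N$ is the same maximum for the empirical distribution. Apply Hoeffding's inequality to each of the at most $2^{k\ell}$ sets $W_R$. \qed

\subsection{A pruning lemma}

\begin{lemma}\label{lem:prune}
Let $B$ be a set of at most $N$ vertices of a graph and let $S$ be a $\rho$-sample. For $K\ge1$, let $B'$ be the set of $v\in B$ with at most $K$ neighbors in $B\cap S$. Suppose that
\[
0<\eta\le1,\qquad \Delta\ge4K/\rho,\qquad \log(\ee\Delta/\eta)\le\rho\Delta/8 .
\]
Except with probability $N\ee^{-\rho\eta N/8}$, there is a set $Y\subseteq B$ with $|Y|<\eta N$ such that every $v\in B'$ has fewer than $\Delta$ neighbors in $B\setminus Y$.
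\end{lemma}

\begin{proof}
Start with $Y=\emptyset$. While some $v\in B'$ has at least $\Delta$ neighbors in $B\setminus Y$, add these neighbors to $Y$. Suppose that the final size is $y\ge\eta N$. Then $Y$ is the neighborhood in $B$ of a set of at most $y/\Delta$ vertices, and $|Y\cap S|\le Ky/\Delta\le\rho y/4$.

The number of subsets of $B$ of size at most $y/\Delta$ is at most $(\ee N\Delta/y)^{y/\Delta}\le\ee^{\rho y/8}$. By Chernoff's bound, a fixed set of $y$ vertices contains at most $\rho y/4$ points of $S$ with probability at most $\ee^{-\rho y/4}$. Sum over $y\ge\eta N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}

By taking $\delta_0$ small, we may assume that $D$ exceeds any absolute constant.

\paragraph{A local approximation.} For a bipartite graph $F$ on at most $N$ vertices, let $F_D$ be the subgraph induced on the vertices of degree at most $D$. For $\theta\in[0,1]^{V(F_D)}$ put
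\[
\Phi(\theta)=\sum_v\theta_v+\sum_{uv\in E(F_D)}(1-\theta_u-\theta_v)_+ .
\]
Adding each edge's shortfall to one of its endpoints gives a fractional vertex cover of weight $\Phi(\theta)$. Since $F_D$ is bipartite, it follows that $\min\Phi=|V(F_D)|-\alpha(F_D)$.

Run projected subgradient descent from $\theta=0$ with step size $D^{-3}$. Use the subgradient with coordinates $1-|\{u\sim v:\theta_u+\theta_v<1\}|$, which has norm at most $D\sqrt N$. The domain has diameter at most $\sqrt N$. By the standard guarantee, the average $\bar\theta$ of the first $D^4$ iterates satisfies
\[
\Phi(\bar\theta)-\min\Phi\le\frac{N}{2D^{-3}D^4}+\frac{D^{-3}D^2N}{2}=\frac ND\le\delta N .
\]
For $v\in V(F_D)$ let $a_v=1-\bar\theta_v-\frac12\sum_{u\sim v}(1-\bar\theta_u-\bar\theta_v)_+$, with neighbors taken in $F_D$. For all other $v$ let $a_v=0$. Set $\Psi(F)=\sum_va_v$. Then
\begin{equation}\label{eq:local}
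|a_v|\le D,\qquad |\Psi(F)-\alpha(F_D)|\le\delta N .
\end{equation}
Each descent step uses only neighboring coordinates. So $a_v$ is determined by the ball of radius $D^4$ around $v$ in $F_D$, and hence by the ball of radius $r=D^4+1$ in $F$.

\paragraph{Dependence on the sampling rate.} Fix $F$ and let $P(t)=\E\,\Psi(F[S_t])$, where $S_t$ is a $t$-sample. We can compute $a_v$ in $F[S_t]$ by a breadth-first search that asks whether vertices belong to $S_t$, never repeating a question. When scanning the neighbors of a vertex, we stop as soon as $D+1$ of them are known to lie in $S_t$, and we discard that vertex. This decision tree receives at most $L=(D+2)^r$ positive answers on any path, whatever the degrees of $F$.

A leaf with $i$ positive and $j$ negative answers has probability $t^i(1-t)^j$. For complex $t=1-z$ with $|z|<1$,
\[
|t^i(1-t)^j|\le\Big(\frac{1+|z|}{1-|z|}\Big)^{L}(1-|z|)^i|z|^j .
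\]
The numbers $(1-|z|)^i|z|^j$ are the leaf probabilities at rate $1-|z|$, so they sum to $1$. Therefore the polynomial $P$ satisfies
\begin{equation}\label{eq:growth}
|P(1-z)|\le DN\Big(\frac{1+|z|}{1-|z|}\Big)^{L}\qquad(|z|<1).
\end{equation}

\paragraph{Extrapolation.} Put $z_0=1-\rho$, $z(w)=(w+z_0)/(1+z_0w)$ and $g(w)=P(1-z(w))$. Then $g$ is analytic in the unit disc and $g(-z_0)=P(1)$. The triangle inequality for hyperbolic distance gives
\[
\frac{1+|z(w)|}{1-|z(w)|}\le\frac{1+z_0}{1-z_0}\cdot\frac{1+|w|}{1-|w|}.
\]
So by \eqref{eq:growth}, $|g|\le DN(16/\rho^2)^L$ on the circle $|w|=1-\rho/4$.

Interpolate $g$ at the points $w_j=j\rho/(4J)$, $0\le j\le J$, where
\[
J=\Big\lceil\frac4\rho\log\frac{2D(16/\rho^2)^L}{\rho\delta}\Big\rceil .
\]
The rates $t_j=1-z(w_j)$ lie in $(0,\rho]$. Let $b_j$ be the value at $-z_0$ of the $j$th Lagrange basis polynomial. Each $w_j$ is within $1-3\rho/4$ of $-z_0$ and at least $1-\rho/2$ from the circle, and $-z_0$ is at distance $3\rho/4$ from the circle. Hermite's remainder formula gives
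\begin{equation}\label{eq:extra}
\Big|P(1)-\sum_jb_jP(t_j)\Big|\le\frac2\rho\,DN\Big(\frac{16}{\rho^2}\Big)^L\Big(1-\frac\rho4\Big)^{J+1}\le\delta N .
\end{equation}
Also,
\[
\sum_j|b_j|\le\sum_j\frac{(4J/\rho)^J}{j!\,(J-j)!}\le(8\ee/\rho)^J=:\Lambda .
\]
Neither $t_j$ nor $b_j$ depends on $F$.

\paragraph{The estimator.} Let $H'$ be induced on the vertices of $H$ with at most $D$ neighbors in the first sample. Represent the second sample as $\{v:\xi_v\le\rho\}$, with independent uniform $\xi_v\in[0,1]$, and put $S_t=\{v\in V(H'):\xi_v\le t\}$. The output is
\[
\widehat\alpha=\sum_jb_j\Psi(H'[S_{t_j}]),
\]
which can be computed from the observed subgraph. The graph $H'_D$ contains every vertex of degree at most $D$ in $H$, so $|\alpha(H'_D)-\alpha(H)|\le2\delta N$. By \eqref{eq:local} and \eqref{eq:extra}, the mean of $\widehat\alpha$ given the first sample is within $4\delta N$ of $\alpha(H)$.

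\paragraph{Concentration.} Apply Lemma~\ref{lem:prune} to the first sample, with $B=V(H)$ and
\[
K=D,\qquad \Delta=J^3,\qquad \eta=\frac{\delta}{\Lambda D(\Delta+1)^r}.
\]
Its hypotheses hold because $J\ge r\ge D\ge1/(\delta\rho)$ and $\log(\ee\Delta/\eta)=O(J\log J)$. Condition on a first sample for which its conclusion holds, and replace $Y$ by $Y\cap V(H')$.

Every vertex of $H'$, including those in $Y$, has fewer than $\Delta$ neighbors outside $Y$. So at most $\eta N(\Delta+1)^r$ vertices lie within distance $r$ of $Y$ in $H'$. Their terms $a_v$ contribute at most $\delta N$ to $\widehat\alpha$ in absolute value, and this contribution deviates from its mean by at most $2\delta N$.

The radius-$r$ balls of all other vertices lie in $H'-Y$, which has maximum degree below $\Delta$. Changing one $\xi_u$ changes their total contribution by at most $2\Lambda D(\Delta+1)^r=2\delta/\eta$. By McDiarmid's inequality, this contribution is within $\delta N$ of its mean except with probability $2\ee^{-\eta^2N/2}$.

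Thus $|\widehat\alpha-\alpha(H)|\le7\delta N$ except with probability $3N\ee^{-\beta N}$, where $\beta=\rho\eta^2/8$. Finally, $J=\exp(O(D^4\log D))$ and $\log(1/\beta)=O(J\log J)$, so $1/\beta\le\exp^{(3)}(D)$. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}

\paragraph{Parameters.} Let $T$ be the least positive integer with $\delta:=1/T\le\min(\epsilon/30,\delta_0)$. Set $\rho=p/(T+4)$ and $q_T=\delta^2\rho/100$. For $t=T,\dots,1$ set
\[
K_t=\frac1{\delta^2q_t},\qquad \Delta_t=\Big\lceil\frac{4K_t}\rho\Big\rceil,\qquad D_t=\frac{\Delta_t}\delta,\qquad q_{t-1}=\frac1{\exp^{(4)}(1/q_t)} .
\]
Then $1/(\delta\rho)\le D_t\le q_t^{-3}$, and so
\begin{equation}\label{eq:gap}
10\,q_{t-1}\le1/\exp^{(3)}(D_t).
\end{equation}
Since $1/q_T\le\exp^{(T)}(1/p)$ and $T=O(1/\epsilon)$, a suitable $C$ ensures that $N\ge\exp(1/q_0)$.

For each $1\le t\le T$ we use a $q_t$-sample $F_t$ and a $\rho$-sample $S_t$. We also use one $\rho$-sample for measuring sizes and two for Proposition~\ref{prop:sparse}. All these samples are independent. Their rates sum to at most $p$, so they can be generated jointly by randomly assigning the vertices of one $p$-sample.

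\paragraph{The estimator.} For a vertex set $\Gamma$ and a subset $F\subseteq F_t$, define
\begin{align*}
B&=\{v\in\Gamma: v\text{ has no neighbor in }F\},\\
\mathrm{child}_t(\Gamma,F)&=\{v\in B: v\text{ has at most $K_t$ neighbors in }B\cap S_t\}.
\end{align*}
Let $\cC_0=\{V(G)\}$. Let $\cC_t$ list the sets $\mathrm{child}_t(\Gamma,F)$ for all $\Gamma\in\cC_{t-1}$ and $F\subseteq F_t$. By induction, the observed subgraph determines which sampled vertices belong to each listed set.

Estimate the size of each listed set by $1/\rho$ times its number of vertices in the measuring sample. For every $t$ and every $\Gamma\in\cC_{t-1}$, choose one child of $\Gamma$ of largest estimated size, and call it a level-$t$ \emph{finalist}. Estimate the independence number of each level-$t$ finalist by Proposition~\ref{prop:sparse} with $D=D_t$, using the last two samples. Output the largest estimate over all levels.

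\paragraph{Four good events.} We claim that with probability at least $0.95$ the following hold for every $t$.
\begin{enumerate}
\item[(a)] $|\cC_t|\le2^{3q_tN}$.
\item[(b)] For every $\Gamma\in\cC_t$, at most $2\delta N$ vertices of $G[\Gamma]$ have degree above $D_t$.
\item[(c)] Every size estimate at level $t$ has error at most $\delta N$.
\item[(d)] Every estimate for a level-$t$ finalist has error at most $7\delta N$.
\end{enumerate}

For (a), the sum $|F_1|+\dots+|F_t|$ has mean at most $2q_tN$, so it exceeds $3q_tN$ with probability at most $\ee^{-q_tN/6}$. For the next three bounds, condition on samples $F_1,\dots,F_T$ for which this does not happen.

For (b), the sets $B$ at level $t$ do not depend on $S_t$. Apply Lemma~\ref{lem:prune} to each of them with $K_t$, $\Delta_t$ and $\eta=\delta$. This is allowed because
\[
\log(\ee D_t)\le1+3\log(1/q_t)\le K_t/2\le\rho\Delta_t/8 .
\]
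The total failure probability is at most $2^{3q_tN}N\ee^{-\rho\delta N/8}$. When the lemma's conclusion holds for a child $\Gamma$, the degrees in $G[\Gamma]$ of the vertices outside $Y$ sum to at most $\Delta_tN$. At most $\delta N$ of those degrees exceed $D_t$, and $|Y|<\delta N$.

For (c), Chernoff's bound gives failure probability at most $2^{3q_tN+1}\ee^{-\delta^2\rho N/3}$.

For (d), there are at most $2^{3q_{t-1}N}$ level-$t$ finalists, and they do not depend on the last two samples. Given (b), Proposition~\ref{prop:sparse} and \eqref{eq:gap} bound the failure probability by $2^{3q_{t-1}N}\cdot3N\ee^{-10q_{t-1}N}$.

These probabilities sum to at most $7TN\ee^{-q_0N}<0.05$.

\paragraph{Some finalist is nearly optimal.} Fix a maximum independent set $I$ of $G$ in advance. Define $\Gamma_0=V(G)$ and $\Gamma_t=\mathrm{child}_t(\Gamma_{t-1},F_t\cap I)$, and let $B_t$ be the intermediate set at this step. Since $I$ is independent, $I\cap\Gamma_{t-1}\subseteq B_t$.

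A vertex with $d$ neighbors in $I$ lies in $B_t$ with probability at most $(1-q_t)^d$, and $d(1-q_t)^d\le1/q_t$. So the expected number of edges between $I$ and $B_t$ is at most $N/q_t$. A vertex of $I$ is lost at step $t$ only if it has more than $K_t$ neighbors in $B_t$. The expected loss is therefore at most $\delta^2N$ per step. By Markov's inequality, $|I\setminus\Gamma_T|\le20\delta N$ with probability at least $0.95$.

Suppose that this bound and (a)--(d) all hold, which has probability at least $0.9$. The sets $\Gamma_t$ are nested, so $|\Gamma_{t-1}\setminus\Gamma_t|\le\delta N$ for some $t$. By (c), the finalist chosen for $\Gamma_{t-1}$ omits at most $3\delta N$ of its vertices. It therefore contains at least $|I|-23\delta N$ vertices of $I$. By (d), the output is at least $\alpha(G)-30\delta N$. Every finalist is an induced subgraph, so the output is also at most $\alpha(G)+7\delta N$. \qed

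\subsection{Proof of Proposition~\ref{prop:host}}

We first need a version of the dual polynomial for OR \cite{spalek} with bounded mean.

\begin{lemma}\label{lem:marks}
There is a constant $C_0$ such that, for every integer $D\ge2$, there are random variables $M_0,M_1\in\{0,\dots,D^2\}$ with the same first $D$ moments and
\[
\E M_0=\E M_1\le C_0,\qquad \Pr(M_0=0)\ge1/C_0,\qquad \Pr(M_1=0)=0 .
\]
\end{lemma}

\begin{proof}
On the set $Z=\{0,1,4,\dots,D^2\}\cup\{2,3\}$, let $w(z)$ be proportional to $\prod_{z'\in Z\setminus\{z\}}(z-z')^{-1}$, scaled so that $w(0)=1$. These are divided-difference weights, so $\sum_zw(z)z^i=0$ for $0\le i\le D$. For $1\le j\le D$,
\[
|w(j^2)|=\frac{12\,(D!)^2}{(D-j)!\,(D+j)!\,|j^2-2|\,|j^2-3|}\le\frac{12}{|j^2-2|\,|j^2-3|}.
\]
For $z\in\{2,3\}$ we have $|w(z)|=(6/z)\prod_{j=1}^D|1-z/j^2|^{-1}$, which is bounded uniformly in $D$. Hence $\sum_z(1+z)|w(z)|\le C_0$ for an absolute constant $C_0$. The positive and negative parts of $w$ have the same mass, which lies in $[1,C_0]$. Normalize them to obtain the laws of $M_0$ and $M_1$, respectively.
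\end{proof}

\paragraph{The graph.} Put $K=2^s$, $D=2^{s/2}$, $d=512s^5$ and $\sigma=d/(8s)$. Choose vectors $a_{g,l}\in\{\pm1\}^d$, for $g\in[K]$ and $l\in[s]$, whose pairwise inner products are at most $\sigma/s$ in absolute value. Random vectors work: each pair fails with probability at most $2\ee^{-4s}$, and there are at most $\ee^{3s}/2$ pairs.

Let $X=\mathbb Z_{2d}^d\times\mathbb Z_{2d}^s$. For $x=(x',x'')\in X$ define
\[
\phi_{g,l}(x)=\big(\langle a_{g,l},x'\rangle+x''_l\big)\bmod 2d,\qquad c_g(x)=\{l\in[s]:\phi_{g,l}(x)\ge d\}.
\]
Call $x$ \emph{$g$-stable} if $\phi_{g,l}(x)\bmod d$ lies in $[\sigma,d-\sigma)$ for every $l$.

The right side of $H$ is $X$. The left side $\mathcal L$ consists of the pairs $(g,x)$ with $\phi_{g,l}(x)\in[2\sigma,d-2\sigma)$ for every $l$. Join $(g,x)\in\mathcal L$ to the $K$ points
\[
v(g,x,Q)=x+\sum_{l\in Q}(a_{g,l},0),\qquad Q\subseteq[s].
\]
For fixed $g$ and uniform $x$, the values $\phi_{g,l}(x)$ are independent and uniform, because of $x''$. So $|\mathcal L|=(1-\frac1{2s})^s|X|$, which lies between $|X|/2$ and $|X|$. Hence $|\mathcal L|\ge m/3$, and $m\le2(2d)^{d+s}\le\ee^{s^6}$ for large $s$.

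In passing from $x$ to $v=v(g,x,Q)$, the value $\phi_{g,l}$ changes by $d$ for each $l\in Q$, up to an error of at most $\sigma$. Every other value $\phi_{g',l}$ changes by at most $\sigma$. This gives two properties.
\begin{enumerate}
\item[(i)] The point $v$ is $g$-stable and $c_g(v)=Q$.
\item[(ii)] If $g'\ne g$ and $v$ is $g'$-stable, then $c_{g'}(x)=c_{g'}(v)$.
\end{enumerate}

\paragraph{The distributions.} Fix $b\in\{0,1\}$. Independently for each $g$, draw a copy of $M_b$, and let $\cM_g$ be a uniformly random family of that many subsets of $[s]$. Define $U$ as follows.
\begin{itemize}
\item A right vertex $v$ is in $U$ if, for some $g$, it is $g$-stable and $c_g(v)\in\cM_g$.
\item A left vertex $(g,x)$ is in $U$ if $c_{g'}(x)\notin\cM_{g'}$ for every $g'\ne g$.
\end{itemize}
Any $D$ vertices ask at most $D$ fixed membership questions about each $\cM_g$. Given $|\cM_g|$, the probability of each list of answers is a polynomial of degree at most $D$ in $|\cM_g|$. By Lemma~\ref{lem:marks} and independence across $g$, the two laws of $U$ are $D$-indistinguishable.

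\paragraph{The matching number.} Let $(g,x)\in U$ and $v=v(g,x,Q)$. By (ii), no $g'\ne g$ can witness that $v\in U$. By (i), it follows that $v\in U$ exactly when $Q\in\cM_g$. In that case $g$ is the only witness for $v$, and $Q=c_g(v)$, so $v$ determines $(g,x)$.

Hence $H[U]$ is a union of disjoint stars with centers on the left, together with isolated vertices. Its matching number counts the vertices $(g,x)\in U$ with $\cM_g\ne\emptyset$. By independence across $g$,
\[
\E_b\,\nu(H[U])=|\mathcal L|\,\Big(1-\frac{\E M_b}{K}\Big)^{K-1}\Pr(M_b>0).
\]
For large $s$, the difference between $b=1$ and $b=0$ is at least $m\,\ee^{-2C_0}/(3C_0)$. \qed

\subsection{Composing hard instances}

Fix a sampling rate $p$. A \emph{switch} of size $w$ is a bipartite graph on at most $2w$ vertices, together with two distributions on sets of $w$ \emph{present} vertices. We call the distributions states $0$ and $1$. The number of present vertices on each side must be nonrandom and the same in both states.

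The switch has \emph{gap} $\kappa$ if the expected matching number of the present vertices is at least $\kappa w$ larger in state $1$ than in state $0$. It has \emph{leak} $\gamma$ if the laws of a $p$-sample of the present vertices in the two states are within $\gamma$ in total variation.

There is a switch of size $2$, gap $1/2$ and leak $p^2$. Take two disjoint edges $uv$ and $u'v'$. In state $1$, choose uniformly between $\{u,v\}$ and $\{u',v'\}$. In state $0$, choose uniformly between $\{u,v'\}$ and $\{u',v\}$.

\begin{lemma}\label{lem:compose}
Suppose there is a switch of size $w$, gap $\kappa$ and leak $\gamma$. Let $r=\lceil(16/(c_0\kappa))^2\rceil$, and let $s$ be a large even integer with $r\gamma\ee^{s^6}\le1/\ee$. Then there is a switch of size at most $2rw\ee^{s^6}$, gap $c_0\kappa/4$ and leak $\exp(-2^{s/2})$.
\end{lemma}

\begin{proof}
\emph{Blocks.} Take $r$ disjoint independent copies of the switch, all in the same state. They have $W=rw$ present vertices, of which a fixed number $a$ are on the left. Let $\nu'$ be their matching number and $\nu_b$ its mean in state $b$. Independence gives $\E_b|\nu'-\nu_b|\le W/\sqrt r$.

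Add $\lceil a-\nu_1\rceil\le W$ right vertices that are always present, and join them to all left vertices. Call the result a \emph{block}, and call its left vertices \emph{ports}. A maximum matching in the block leaves exactly
\[
y=\big(a-\nu'-\lceil a-\nu_1\rceil\big)_+
\]
present ports unmatched. Put $Z=\lceil\nu_1-\nu_0\rceil\ge\kappa W$. Rounding contributes an error of at most $2\le W/\sqrt r$, so
\begin{equation}\label{eq:surplus}
\E_1\,y\le2W/\sqrt r,\qquad \E_0|y-Z|\le2W/\sqrt r .
\end{equation}

\emph{The new switch.} Take $H$ from Proposition~\ref{prop:host}. Replace each vertex by a block, exchanging left and right in the blocks for the right side of $H$. For each edge of $H$, join all ports of one block to all ports of the other. In state $b$, draw $U$ from the $b$th distribution of the proposition. Put the blocks in $U$ in state $0$ and the others in state $1$, and draw the blocks independently given $U$. The size is at most $2Wm$.

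\emph{Gap.} For nonnegative integers $\mathbf y=(y_v)$, let $\nu_H(\mathbf y)$ be the largest size of a multiset of edges of $H$ that meets each $v$ at most $y_v$ times. If $y_v$ is the value of $y$ in block $v$, then the new matching number is
\begin{equation}\label{eq:total}
\sum_v(a-y_v)+\nu_H(\mathbf y).
\end{equation}
To attain this value, take maximum matchings inside the blocks and then match leftover ports. Conversely, if a matching has $x_v$ edges leaving block $v$, it has at most $a-y_v-(x_v-y_v)_+$ edges inside that block. It also has at most $\nu_H(\mathbf y)+\sum_v(x_v-y_v)_+$ edges between blocks. This proves \eqref{eq:total}.

The function $\nu_H$ is $1$-Lipschitz in the $\ell_1$ norm, and $\nu_H(Z\mathbf 1_U)=Z\nu(H[U])$ because $H$ is bipartite. By \eqref{eq:surplus}, the mean of \eqref{eq:total} in state $b$ is within $4mW/\sqrt r$ of
\[
ma-Z\,\E_b|U|+Z\,\E_b\,\nu(H[U]).
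\]
Indistinguishability gives $\E_0|U|=\E_1|U|$. So the two means differ by at least $Zc_0m-8mW/\sqrt r\ge c_0\kappa Wm/2$, which gives the claimed gap.

\emph{Leak.} The law of the sample from a block in state $b$ can be written as $(1-r\gamma)P+r\gamma P_b$, where $P$ does not depend on $b$. Call a block \emph{revealed} if the second component is used. Blocks are revealed independently of each other and of $U$. Conditional on any set of at most $D=2^{s/2}$ revealed blocks, the whole sample has the same law in both states. More than $D$ blocks are revealed with probability at most $(mr\gamma)^{D+1}\le\ee^{-D}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Upper bound.} Let $h=O(1/\epsilon)$ be the height given by Theorem~\ref{thm:graph} for error $\epsilon/2$. Put $n=\lfloor k/\log^{(h+1)}k\rfloor$, $N=\lceil10k/\epsilon^2\rceil$ and $p=n/(2N)$. For large $k$ we have $1/p\le\log^{(h)}k$, so Theorem~\ref{thm:graph} applies to the conflict graph $G$ of $N$ draws.

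A $p$-sample of these draws consists of $\mathrm{Bin}(N,p)$ independent instances. This number is at most $n$ with probability $1-o(1)$, so the auditor can simulate it. By Claim~\ref{clm:plugin}, $\alpha(G)/N$ is within $\epsilon/2$ of $m^*$ with probability $1-o(1)$. The audit therefore succeeds with probability at least $0.9-o(1)$.

\paragraph{From graphs to explanation systems.} Any properly colored graph on at most $k$ vertices describes the conflicts of a system with one-word highlights. Give each vertex $v$ a word $w_v$. Its document contains $w_v$, the words of its neighbors, and a private word that keeps documents distinct. Its prediction is its color, and its explanation is ``contains $w_v$''. If $\mu$ is uniform on a set $U$ of $N$ vertices, then $m^*=\alpha(G[U])/N$.

Suppose that we draw a Poisson number of instances from $\mu$, with mean $-N\log(1-p)\ge pN$. The set of vertices seen is a $p$-sample of $U$. Given this set, the multiplicities and order of the draws do not depend on $U$. Hence, if $pN\to\infty$, a $p$-sample of $U$ can simulate an audit with up to $pN/2$ draws, except with probability $o(1)$.

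\paragraph{Lower bound.} Fix $j\ge2$ and let $k\to\infty$. Put $\lambda_j=2\log k$. For $i=j,\dots,1$, let $s_i$ be the least even integer with $2^{s_i/2}\ge\lambda_i$, and put $\lambda_{i-1}=2s_i^6$. All these numbers tend to infinity, and $\lambda_{j-i}=O((\log^{(i+1)}k)^6)$ for $1\le i\le j$. Take $p=\ee^{-\lambda_0/2}$. Then
\begin{equation}\label{eq:p}
1/p=\exp\big(O((\log^{(j+1)}k)^6)\big)=o(\log^{(j-1)}k).
\end{equation}

Start with the switch of size $2$, whose leak is $\ee^{-\lambda_0}$. Apply Lemma~\ref{lem:compose} with $s_1,\dots,s_j$ in turn. At step $i$ its hypothesis reads $r\ee^{-s_i^6}\le1/\ee$. This holds for large $k$, because $r$ is bounded in terms of $j$. After step $i$ the leak is at most $\ee^{-\lambda_i}$. The final switch has leak $k^{-2}$, gap $\kappa_j=\frac12(c_0/4)^j$, and size $w=\exp(O((\log\log k)^6))\le\sqrt k$.

Take an even number of disjoint independent copies in a common state $b$, so that the number $N$ of present vertices lies in $[k/3,k/2]$. Exchange left and right in half of the copies. The resulting graph has at most $k$ vertices and does not depend on $b$, so the auditor may know the entire explanation system. Let $\mu$ be uniform on the present vertices.

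By Chebyshev's inequality, with probability $1-o(1)$ the value $m^*=1-\nu/N$ is within $o(1)$ of its mean in state $b$. The two means differ by at least $\kappa_j$. So an auditor with error $\epsilon\le\kappa_j/3$ identifies $b$ with probability at least $2/3-o(1)$. But the two laws of a $p$-sample are within $1/k$ in total variation. The auditor must therefore use more than $pN/2$ draws, and by \eqref{eq:p} this exceeds $k/\log^{(j-1)}k$.

The largest $j$ with $\epsilon\le\kappa_j/3$ is $\Theta(\log(1/\epsilon))$, which proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Claim~\ref{clm:plugin} gives the upper bound. For the lower bound, take a $20$-regular graph on $m$ vertices with girth $g=\Omega(\log m)$. Such graphs exist for all large even $m$ \cite{es}. Give each edge $ij$ an equation $x_ix_j=\sigma_{ij}$ over $\{\pm1\}$.

In state $1$, let $\sigma_{ij}=\xi_i\xi_j$ for uniformly random signs $\xi$, so that all $10m$ equations can be satisfied. In state $0$, let the $\sigma_{ij}$ be independent and uniform. Then, except with probability $2^m\ee^{-5m/4}=o(1)$, no assignment satisfies more than $7.5m$ equations.

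Build a new graph with four vertices per equation, one for each assignment to its two variables. Join two vertices if they give opposite values to a common variable. A vertex is present if it satisfies its equation. The independence number of the present vertices is then the largest number of equations that can be satisfied together.

Replace every edge of this graph by a path with two new inner vertices, which are always present. This raises the independence number by exactly the number of replaced edges. Color the old vertices $1$, and color the inner vertices of each path $2$ and $3$. The result has $O(m)$ vertices, so we can take $m=\Theta(k)$. The number of present vertices is fixed. Hence, with probability $1-o(1)$, the coherence in the two states differs by at least a positive constant.

A $p$-sample touches the two present vertices of each equation independently, with probability at most $2p$. It carries information only about the signs of touched equations. On a forest, these signs are independent and uniform in both states. The touched equations contain a cycle with probability at most $m(40p)^{g-1}$, which is $o(1)$ for a small constant $p$. The reduction in Section~\ref{app:main} now gives a lower bound of $\Omega(k)$. \qed

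\subsection{Proof of Corollary~\ref{cor:ot}}

\paragraph{Upper bound.} Imagine $N$ draws from each distribution, where $N$ is a large constant times $k/\epsilon^2$. With probability at least $0.9$, both empirical distributions are within $\epsilon/8$ of the truth in total variation. Their transport cost is then within $\epsilon/4$ of the true cost.

Put $W=\lceil4/\epsilon\rceil$, and give each pair of draws $u,v$ from opposite sides the weight $\omega(u,v)=\lfloor W(1-\mathsf c(u,v))\rfloor$. If $M$ is the maximum weight of a matching, the empirical cost is within $\epsilon/4$ of $1-M/(WN)$.

We use the standard reduction from weighted to unweighted matching. Replace each draw $u$ by copies $u^1,\dots,u^W$, and join $u^i$ to $v^j$ when $i+j\le\omega(u,v)+1$. The neighborhoods of the copies are nested, so a minimum vertex cover takes an initial segment $u^1,\dots,u^{\theta_u}$ for each $u$. Such segments form a cover exactly when $\theta_u+\theta_v\ge\omega(u,v)$ for all $u,v$. By Egerv\'ary's duality theorem, the minimum cover has size $M$.

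Apply Theorem~\ref{thm:graph} with error $\epsilon/4$ to this graph on $2WN$ vertices. It estimates $M/(WN)$ within $\epsilon/2$. With probability $1-o(1)$, a $p$-sample involves at most $4WNp$ of the draws, and only these need to be made. Choosing $p$ as in Section~\ref{app:main}, up to a factor depending on $\epsilon$, gives the bound.

\paragraph{Lower bound.} Use the final graph of Section~\ref{app:main}, which has $N/2$ present vertices on each side. Let $\mu$ and $\mu'$ be uniform on these two sets. Put adjacent vertices at distance $1/2$ and all other distinct vertices at distance $1$. The transport cost is then $1-\nu/N$. A $p$-sample simulates up to $pN/4$ draws from each distribution, except with probability $o(1)$, so the same argument applies. \qed

\end{document}
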